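\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,palatino}
\usepackage[margin=1.1in]{geometry}
\def\E{\mathbb{E}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bI{\boldsymbol{I}}
\def\bzero{\boldsymbol{0}}
\def\btheta{\boldsymbol{\theta}}
\def\bdelta{\boldsymbol{\delta}}
\def\bpsi{\boldsymbol{\psi}}
\def\bib{\vskip8pt\par\noindent\hangindent=1cm\hangafter=1}
\newtheorem{result}{Result}
\begin{document}

\centerline{\Large\bf Elementary Derivations of the Grouped Horseshoe Properties}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip5mm
\centerline{\large\bf Abstract}
\vskip2mm

He \& Wand (2024) used special function expansions to establish tail robustness
and risk bounds for the Grouped Horseshoe prior. We obtain the first from one
integration by parts and the second from Jensen's inequality. Their risk bounds
turn out to be equalities. Short derivations of their other three results are
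included.

\section{Introduction}

The horseshoe prior of Carvalho \textit{et al.} (2010) gives a coefficient a
Normal distribution with a Half-Cauchy standard deviation. Xu \textit{et al.}
(2016) let a group of $d$ coefficients share that standard deviation, and
He \& Wand (2024) proved five results about the ensuing \emph{Grouped Horseshoe}
distribution. Their main findings, which take up most of their supplement, are
Result 3, on the tail of the score function, and Result 4, on Kullback-Leibler
risk. Our aim is a simpler proof of these two. We keep their numbering and derive
all five results, for every dimension and every value of the scale parameters.

For the score function, He \& Wand (2024) pass to bivariate confluent
hypergeometric functions and expand them separately in three ranges of the prior
scale. The shortest alternative known to us is Lemma 3.2 of Maruyama \& Matsuda
(2023), which gets the leading term by applying a Tauberian theorem to two Laplace
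integrals. Kulkarni \textit{et al.} (2026, Lemma 1) and, for $d=1$, Bhadra \&
Polson (2026) get it from regular variation. These three articles cover wider
classes of priors than we do. For the Grouped Horseshoe we show that no integral
needs to be evaluated, even asymptotically. An exact relation between consecutive
moment ratios yields a uniform bound, and substitution of that bound into the same
relation yields the leading term along with its error. The integration by parts
behind the relation is a standard device in the study of quadratic risk
(Fourdrinier \textit{et al.}, 1998; Maruyama \& Matsuda, 2023), and Proposition 1
of Polson \& Scott (2012) contains an identity of the same type. What we add is
the observation that it determines the tail.

For the risk, Carvalho \textit{et al.} (2010), Bhadra \textit{et al.} (2017) and
He \& Wand (2024) quote an inequality involving the prior mass of a small ball
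(Barron, 1987; Clarke \& Barron, 1990) and then integrate a singular density over
that ball. In the grouped case this was done with hyper-spherical coordinates and
different exponential integral series for $d=1$, odd $d>1$ and even $d$. We
replace the ball by a Gaussian weight. Risk bounds in terms of such Laplace
transforms go back to Haussler \& Opper (1997) and Barron (1998), and we prove the
Normal version that we need. The gain is that a Gaussian weight is conjugate to
each component of the prior. The Grouped Horseshoe density never enters, and the
rate at the origin is read off from $\int s^{-d}\,ds$.

Sections \ref{sec:dens}--\ref{sec:thresh} state the results and Section
\ref{sec:concl} concludes. Complete derivations are in the supplement that follows
the references. None of them relies on a result from the articles just cited.

\subsection{Notation}

Throughout, $\lambda$ has the Half-Cauchy density
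$p(\lambda)=2/\{\pi(1+\lambda^2)\}$, $\lambda>0$, and $\Vert\cdot\Vert$ is the
Euclidean norm. We write $\E_\lambda$ and $\E_{\btheta}$ for averages over the
priors of $\lambda$ and $\btheta$, and $\E_0$ for expectation under the true
sampling distribution. For positive $f$ and $g$, $f\asymp g$ means that $f/g$ is
eventually bounded away from $0$ and $\infty$. Implied constants may depend on $d$
and on the other parameters held fixed.

\section{Density Function Formula}\label{sec:dens}

The Grouped Horseshoe density $p_{\mathrm{HS},d}$ is the marginal density of $\bx$
when $\bx|\lambda\sim N(\bzero,\lambda^2\bI_d)$. It can be written in terms of
$E_\nu(a)\equiv\int_1^\infty e^{-as}s^{-\nu}\,ds$.

\begin{result}\label{res:dens}
For every $d\in\mathbb{N}$ and non-zero $\bx\in\mathbb{R}^d$,
$$p_{\mathrm{HS},d}(\bx)=\frac{\Gamma\{(d+1)/2\}}{\sqrt{2\pi^{d+2}}}\;
\frac{\exp(\Vert\bx\Vert^2/2)\,E_{(d+1)/2}(\Vert\bx\Vert^2/2)}
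{\Vert\bx\Vert^{d-1}}.$$
\end{result}

\noindent
See Section \ref{sec:dOne}. The later results do not use this formula.

\section{Statistical Properties}

\subsection{Behaviour at the Origin}

\begin{result}\label{res:pole}
In every dimension, $p_{\mathrm{HS},d}(\bx)\to\infty$ as $\bx\to\bzero$.
\end{result}

\noindent
The derivation, in Section \ref{sec:dTwo}, is an instance of the familiar
criterion $\E_\lambda(\lambda^{-d})=\infty$ (e.g.\ Kulkarni \textit{et al.}, 2026,
Theorem 1).

\subsection{Score Function Tail Behaviour}

For a fixed $\tau>0$, give $\btheta/\tau$ the Grouped Horseshoe prior and observe
$\btheta$ with standard Normal noise:
\begin{equation}
\by|\btheta\sim N(\btheta,\bI_d),\qquad
\btheta|\lambda\sim N(\bzero,\tau^2\lambda^2\bI_d).
\label{eq:model}
\end{equation}
Let $p(\by)$ be the marginal density of $\by$.

\begin{result}\label{res:score}
Under (\ref{eq:model}), as $\Vert\by\Vert\to\infty$,
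$$\nabla_{\by}\log p(\by)=-\frac{(d+1)\,\by}{\Vert\by\Vert^2}
\big\{1+O(\Vert\by\Vert^{-2})\big\}\longrightarrow\bzero.$$
Moreover, there is a finite $b_\tau$ such that
$\Vert\by-\E(\btheta|\by)\Vert\le b_\tau$ for all $\by$. In particular
$\E\Vert\by-\E(\btheta|\by)\Vert\le b_\tau$, whatever the distribution of $\by$.
\end{result}

\noindent
Section \ref{sec:dThree} treats all $\tau$ and $d$ at once.

\subsection{Exact Risk Rates}

Now let $\by_1,\by_2,\ldots$ be independent $N(\btheta,\sigma^2\bI_d)$ given
$\btheta$, with prior density $p_{\mathrm{HS},d}(\btheta)$ and true value
$\btheta^0$. After $j$ observations, the Bayes estimator of the sampling density
is the predictive density $\widehat p_j\equiv p(\cdot|\by_1,\ldots,\by_j)$. With
KL denoting Kullback-Leibler divergence, its Ces\`aro-average risk is
\begin{equation}
R_n\equiv\frac1n\sum_{j=0}^{n-1}
\E_0\,\mathrm{KL}\big(p(\cdot|\btheta^0)\,\Vert\,\widehat p_j\big)
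=-\frac1n\,\E_0\log
\frac{p(\by_1,\ldots,\by_n)}{p(\by_1,\ldots,\by_n|\btheta^0)}.
\label{eq:risk}
\end{equation}
The second form holds because
$p(\by_1,\ldots,\by_n)=\prod_{j=0}^{n-1}\widehat p_j(\by_{j+1})$.

\begin{result}\label{res:risk}
For fixed $d$, $\sigma$ and $\btheta^0$, as $n\to\infty$,
$$nR_n=\begin{cases}
\frac12\log n-\log\log n+O(1)&\text{if $\btheta^0=\bzero$ and $d=1$},\\[1ex]
\frac12\log n+O(1)&\text{if $\btheta^0=\bzero$ and $d\ge2$},\\[1ex]
\frac d2\log n+O(1)&\text{if $\btheta^0\ne\bzero$}.
\end{cases}$$
\end{result}

\noindent
The derivation is in Section \ref{sec:dFour}. Some authors sum over $1\le j\le n$
in (\ref{eq:risk}). This turns $nR_n$ into $(n+1)R_{n+1}-R_1$, which obeys the
same three formulae.

He \& Wand (2024) prove Result \ref{res:risk} with $\le$ in place of $=$, and
identify super-efficiency with the $\log\log n$ term. Equality confirms that, for
$d\ge2$, this term is missing from the risk itself and not just from a bound. The
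origin is still favoured in those dimensions, since the leading term there is
smaller than elsewhere by a factor of $d$.

\section{Thresholding Identity}\label{sec:thresh}

The selection rule in Section 4 of He \& Wand (2024) is motivated by the following
identity, which we derive in Section \ref{sec:dFive}.

\begin{result}\label{res:thresh}
Fix $\tau_1,\tau_2>0$. If $\by|\bpsi\sim N(\bpsi,\tau_1^2\bI_d)$ and
$\bpsi|\lambda\sim N(\bzero,\lambda^2\tau_2^2\bI_d)$ then
$$\E(\bpsi|\by)=\E\left(\frac{\lambda^2\tau_2^2}{\tau_1^2+\lambda^2\tau_2^2}
\,\Big|\,\by\right)\by.$$
\end{result}

\section{Conclusions}\label{sec:concl}

Tail robustness and the risk rates both come from the marginal density in model
(\ref{eq:model}), and both are easiest to see when that density is left as an
average over $\lambda$. The first concerns large $\Vert\by\Vert$ with $\tau$ fixed.
The second concerns $\by=\tau\btheta^0$ with $\tau=\sqrt n/\sigma$ large. Neither
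requires a special function, a series expansion or a Tauberian theorem.

\section*{References}

\bib Barron, A.R. (1987). Are Bayes rules consistent in information? In T.M. Cover
\& B. Gopinath (eds.), \textit{Open Problems in Communication and Computation},
pp. 85--91. New York: Springer.

\bib Barron, A.R. (1998). Information-theoretic characterization of Bayes
performance and the choice of priors in parametric and nonparametric problems. In
J.M. Bernardo \textit{et al.} (eds.), \textit{Bayesian Statistics 6}, pp. 27--52.
Oxford University Press.

\bib Bhadra, A., Datta, J., Polson, N.G. \& Willard, B. (2017). The horseshoe+
estimator of ultra-sparse signals. \textit{Bayesian Analysis}, \textbf{12},
1105--1131.

\bib Bhadra, D. \& Polson, N. (2026). Horseshoe priors for spatial small area
estimation: regular variation, tail robustness, and deep learning.
arXiv:2606.30659.

\bib Carvalho, C.M., Polson, N.G. \& Scott, J.G. (2010). The horseshoe estimator
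for sparse signals. \textit{Biometrika}, \textbf{97}, 465--480.

\bib Clarke, B.S. \& Barron, A.R. (1990). Information-theoretic asymptotics of
Bayes methods. \textit{IEEE Transactions on Information Theory}, \textbf{36},
453--471.

\bib Fourdrinier, D., Strawderman, W.E. \& Wells, M.T. (1998). On the construction
of Bayes minimax estimators. \textit{The Annals of Statistics}, \textbf{26},
660--671.

\bib Haussler, D. \& Opper, M. (1997). Mutual information, metric entropy and
cumulative relative entropy risk. \textit{The Annals of Statistics}, \textbf{25},
2451--2492.

\bib He, V.X. \& Wand, M.P. (2024). The Grouped Horseshoe distribution and its
statistical properties. arXiv:2407.11423.

\bib Kulkarni, R., DasGupta, A. \& Vidakovic, B. (2026). Horseshoe-type shrinkage
from ratio-generated priors. arXiv:2611.33330.

\bib Maruyama, Y. \& Matsuda, T. (2023). Minimaxity under half-Cauchy type priors.
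arXiv:2308.09339.

\bib Polson, N.G. \& Scott, J.G. (2012). On the half-Cauchy prior for a global
scale parameter. \textit{Bayesian Analysis}, \textbf{7}, 887--902.
arXiv:1104.4937.

\bib Xu, Z., Schmidt, D.F., Makalic, E., Qian, G. \& Hopper, J.L. (2016). Bayesian
grouped horseshoe regression with application to additive models. In B.H. Kang \&
Q. Bai (eds.), \textit{AI 2016: Advances in Artificial Intelligence},
pp. 229--240. Cham: Springer.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\centerline{\Large Supplement for:}
\vskip4mm
\centerline{\Large\bf Elementary Derivations of the Grouped Horseshoe Properties}

\section{Derivation of Result \ref{res:dens}}\label{sec:dOne}

Put $a=\Vert\bx\Vert^2/2$ and $\nu=(d+1)/2$. Substituting $t=\lambda^{-2}$ in the
mixture integral, as He \& Wand (2024) do, gives
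\begin{equation}
\pi(2\pi)^{d/2}\,p_{\mathrm{HS},d}(\bx)
=\int_0^\infty\frac{t^{\nu-1}e^{-at}}{1+t}\,dt.
\label{eq:mix}
\end{equation}
Insert $e^{-at}/(1+t)=ae^a\int_1^\infty e^{-as(1+t)}\,ds$ and integrate over $t$
first, as positivity permits. The right-hand side becomes
$$ae^a\int_1^\infty e^{-as}\,\Gamma(\nu)(as)^{-\nu}\,ds
=\Gamma(\nu)\,a^{1-\nu}e^aE_\nu(a).$$
The result follows since $a^{1-\nu}=2^{(d-1)/2}\Vert\bx\Vert^{1-d}$.\qed

\section{Derivation of Result \ref{res:pole}}\label{sec:dTwo}

As $a\downarrow0$, the integral in (\ref{eq:mix}) increases to
$\int_0^\infty t^{\nu-1}(1+t)^{-1}\,dt$ by monotone convergence. This is infinite
because $\nu\ge1$.\qed

\section{Derivation of Result \ref{res:score}}\label{sec:dThree}

\subsection{Moment Ratio Representation}

Let $\kappa\equiv1/(1+\tau^2\lambda^2)$. For $k\in\mathbb{N}$ and $a\ge0$ define
$$M_k(a)\equiv\E_\lambda\big(\kappa^{k/2}e^{-a\kappa}\big)
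\qquad\text{and}\qquad\rho_k(a)\equiv M_{k+2}(a)/M_k(a).$$
Since $0<\kappa<1$, we have $0<\rho_k<1$ and may differentiate under the
expectation to get $M_k'=-M_{k+2}$. Each $\rho_k$ is non-increasing, because
$\rho_k'=(M_{k+2}^2-M_kM_{k+4})/M_k^2\le0$ by the Cauchy-Schwarz inequality.

In model (\ref{eq:model}), $\by|\lambda\sim N(\bzero,\kappa^{-1}\bI_d)$ and
$\E(\btheta|\by,\lambda)=(1-\kappa)\by$. So, at $a=\Vert\by\Vert^2/2$,
\begin{equation}
p(\by)=(2\pi)^{-d/2}M_d(a)
\label{eq:marg}
\end{equation}
and $\E(\kappa|\by)=\rho_d(a)$. Hence
\begin{equation}
-\nabla_{\by}\log p(\by)=\rho_d(a)\,\by=\by-\E(\btheta|\by).
\label{eq:score}
\end{equation}

\subsection{Integration by Parts}

Let $f(\lambda)\equiv\kappa^{k/2}e^{-a\kappa}p(\lambda)$ be the integrand of
$M_k(a)$. From $\lambda\,d\kappa/d\lambda=-2\kappa(1-\kappa)$ we obtain
$$\frac{d}{d\lambda}\{\lambda f(\lambda)\}
=\left\{2a\kappa(1-\kappa)-(k+1)+k\kappa+\frac{2}{1+\lambda^2}\right\}f(\lambda).$$
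The left-hand side integrates to zero, since $\lambda f(\lambda)$ vanishes at $0$
and at $\infty$. Integrate, divide by $M_k$ and use
$0<1/(1+\lambda^2)\le(1+\tau^2)\kappa$. This gives, for all $a\ge0$,
\begin{equation}
2a\rho_k\,(1-\rho_{k+2})=k+1-\varepsilon_k,
\qquad\text{where}\quad0\le\varepsilon_k\le(k+2+2\tau^2)\,\rho_k.
\label{eq:rec}
\end{equation}

\subsection{Uniform Bound and Tail Limit}

Dropping $\varepsilon_k$ and using $\rho_{k+2}(a)\le\rho_{k+2}(0)<1$ shows that
\begin{equation}
2a\rho_k(a)\le B_k\equiv\frac{k+1}{1-\rho_{k+2}(0)}<\infty.
\label{eq:bound}
\end{equation}
By (\ref{eq:score}), $\Vert\by-\E(\btheta|\by)\Vert^2=2a\rho_d^2\le B_d$, so we may
take $b_\tau=\sqrt{B_d}$.

The bound (\ref{eq:bound}) also shows that $\rho_d$, $\rho_{d+2}$ and therefore
$\varepsilon_d$ are $O(1/a)$ as $a\to\infty$. Returning to (\ref{eq:rec}),
$$\Vert\by\Vert^2\rho_d=\frac{d+1-\varepsilon_d}{1-\rho_{d+2}}
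=d+1+O(\Vert\by\Vert^{-2}).$$
In view of (\ref{eq:score}), this is the stated form of the score.\qed

\section{Derivation of Result \ref{res:risk}}\label{sec:dFour}

\subsection{Reduction to a Gaussian Weight}

For $\tau>0$ define
$$G(\tau)\equiv\E_{\btheta}\exp\big(-\tau^2\Vert\btheta-\btheta^0\Vert^2/2\big).$$
Take $\tau=\sqrt n/\sigma$, $\bdelta=\tau(\btheta-\btheta^0)$ and
$\bz=\tau(\bar{\by}-\btheta^0)$, where $\bar{\by}$ is the sample mean. Under the
true distribution $\bz\sim N(\bzero,\bI_d)$. The likelihood ratio of $\btheta$ to
$\btheta^0$ is $\exp(\bz^T\bdelta-\Vert\bdelta\Vert^2/2)$, so (\ref{eq:risk}) reads
$nR_n=-\E_0\,\ell(\bz)$ with
$$\ell(\bz)\equiv\log\E_{\btheta}\,e^{\bz^T\bdelta-\Vert\bdelta\Vert^2/2}
=\tfrac12\Vert\bz\Vert^2+\log\E_{\btheta}\,e^{-\Vert\bz-\bdelta\Vert^2/2}.$$
The first form and H\"older's inequality show that $\ell$ is convex. The second
shows that $\ell(\bz)\le\Vert\bz\Vert^2/2$. Thus $\ell(\bz)$ is integrable, and
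Jensen's inequality gives $\E_0\,\ell(\bz)\ge\ell(\bzero)=\log G(\tau)$. This is
the only direction needed for the bounds of He \& Wand (2024).

For the other direction, apply Jensen's inequality to the logarithm in the second
form. Since
$\E_0\,e^{-\Vert\bz-\bdelta\Vert^2/2}=2^{-d/2}e^{-\Vert\bdelta\Vert^2/4}
\le e^{-\Vert\bdelta\Vert^2/4}$, we get
$\E_0\,\ell(\bz)\le d/2+\log G(\tau/\sqrt2)$. Altogether,
\begin{equation}
-\log G(\tau/\sqrt2)-d/2\ \le\ nR_n\ \le\ -\log G(\tau),
\qquad\tau=\sqrt n/\sigma.
\label{eq:sandwich}
\end{equation}

It remains to find the order of $G(\tau)$ as $\tau\to\infty$. By its definition,
$(2\pi)^{-d/2}G(\tau)$ is the marginal density of model (\ref{eq:model}) at
$\by=\tau\btheta^0$. So (\ref{eq:marg}) gives
$$G(\tau)=\E_\lambda\big\{\kappa^{d/2}
\exp\big(-\tau^2\kappa\Vert\btheta^0\Vert^2/2\big)\big\}.$$

\subsection{The $\btheta^0=\bzero$ Case}

Here $G(\tau)=\E_\lambda\{(1+\tau^2\lambda^2)^{-d/2}\}$. The function being averaged
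decreases in $\lambda$, and $\lambda$ has median $1$, so the range $\lambda<1$
supplies at least half of the expectation. On that range
$1/\pi\le p(\lambda)\le2/\pi$. Also, $1+\tau^2\lambda^2$ is within a factor of $2$
of $(1+\tau\lambda)^2$. Therefore
$$G(\tau)\asymp\int_0^1\frac{d\lambda}{(1+\tau\lambda)^d}
=\frac1\tau\int_1^{1+\tau}\frac{ds}{s^d}\asymp
\begin{cases}\tau^{-1}\log\tau&\text{if $d=1$},\\
\tau^{-1}&\text{if $d\ge2$}.\end{cases}$$
Both ends of (\ref{eq:sandwich}) are then $\frac12\log n-\log\log n+O(1)$ if $d=1$,
and $\frac12\log n+O(1)$ if $d\ge2$.

\subsection{The $\btheta^0\ne\bzero$ Case}

Now $g(t)\equiv t^{d/2}\exp(-t\Vert\btheta^0\Vert^2/2)$ is positive, continuous and
bounded on $(0,\infty)$, and $\tau^2\kappa\to\lambda^{-2}$ as $\tau\to\infty$. By
bounded convergence,
$$\tau^dG(\tau)=\E_\lambda\,g(\tau^2\kappa)\longrightarrow
\E_\lambda\,g(\lambda^{-2})\in(0,\infty).$$
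Both ends of (\ref{eq:sandwich}) are then $\frac d2\log n+O(1)$.\qed

\section{Derivation of Result \ref{res:thresh}}\label{sec:dFive}

The posterior mean exists, here and in model (\ref{eq:model}), because
$\Vert\bpsi\Vert\,p(\by|\bpsi)$ is bounded in $\bpsi$. Given $\lambda$, the pair
$(\bpsi,\by)$ is jointly Normal with
$\E(\bpsi|\by,\lambda)=\lambda^2\tau_2^2\,\by/(\tau_1^2+\lambda^2\tau_2^2)$.
Averaging over the posterior distribution of $\lambda$ gives the result.\qed

\end{document}
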